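# Random Markov chains with given feature expectations do not maximize entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum-entropy off-policy evaluation replaces an unknown stationary distribution by the distribution of largest entropy that satisfies some feature constraints. The argument for this choice is that a uniformly random Markov chain has a nearly uniform stationary distribution. We determine what happens when the random chain is conditioned on the constraints. Given its feature expectations, the stationary distribution consists of a uniform part and the fewest point masses that achieve them. This follows from a sharp large deviation estimate: on $S$ states, a point mass $c$ next to a uniform part of mass $c_0$ costs a factor $(4c_0/(eSc))^S$ in probability, up to $e^{o(S)}$. Given the full linear feature dynamics, we approximate the chain by an empirical likelihood kernel. For features uniform in the $m$-dimensional ball, the entropy drops by a constant factor once the predicted features exceed norm $1/m$. Finally, for finitely valued features, no prior with i.i.d. rows leads to maximum entropy for all models unless the features are a state aggregation.

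## 1 Introduction

Off-policy evaluation (OPE) in average-reward problems often comes down to estimating the stationary distribution of a partly known Markov chain. With function approximation, what is known is typically how the expectations of a few features evolve. This determines the average of every reward that is linear in the features. For other rewards, one has to choose among many distributions consistent with the same information.

Lazić et al. (2020) choose the one with maximum entropy. In support, they observe that the stationary distribution of a uniformly random transition matrix is close to uniform. That observation concerns an unconstrained chain, whereas the estimator differs from uniform only when the constraints are active. For i.i.d. samples, this gap is closed by the Gibbs conditioning principle: the empirical distribution of uniform samples, conditioned on its feature expectations, approaches the maximum-entropy distribution (Van Campenhout and Cover, 1981; Csiszár, 1984). We ask the corresponding question for chains. *What is the stationary distribution of a random chain that satisfies the feature constraints?*

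We first condition on the feature expectations, which are all that the maximum-entropy program uses. The chain then meets the constraints by making a few states nearly absorbing. It uses as few of these traps as possible, and an explicit variational problem gives their masses and locations. The maximum-entropy distribution is far less likely. To our knowledge, earlier work on the stationary distribution of this ensemble describes only its typical behavior for large $S$. We obtain the speed of its large deviations, the rate, and the second-order term.

We then condition on the whole linear model of the feature dynamics. Here a different convex program is relevant, and we give a finite-size error bound for it that holds for arbitrary bounded rewards. We also find a sharp threshold for large entropy, and show that changing the prior does not restore the maximum-entropy answer.

## 2 Preliminaries

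**Problem definition.** A target policy induces a transition matrix $P$ on the states $\{1,\dots,S\}$. We write $\mu_P$ for its stationary distribution and $J_P=\sum_i\mu_P(i)r_i$ for the average reward. Distributions and features are row vectors. We use $u$ for the uniform distribution, $\delta_i$ for a point mass, and $H$ for Shannon entropy. A *uniformly random chain* has independent rows, each uniform on the simplex $\Delta_S$.

**Linear feature dynamics.** Let $\Phi\in\mathbb R^{S\times m}$, $m\ge1$, have as rows the features $\phi_i$, averaged over the actions of the policy. The linear model of Lazić et al. (2020) gives

$$P\Phi=\Phi M+\mathbf 1b. \tag{1}$$

Thus the expected next feature vector from state $i$ is $y_i=\phi_iM+b$. When $I-M$ is invertible, (1) implies

$$\mu_P\Phi=y^\star:=b(I-M)^{-1}. \tag{2}$$

**Maximum entropy.** The estimator is $\mu^\star=\arg\max\{H(\mu):\mu\Phi=y^\star\}$. When $y^\star$ is interior to the convex hull of the features, it has the form $\mu^\star(i)\propto e^{\langle\theta,\phi_i\rangle}$. We treat the model as known, so the discrepancies below would persist with unlimited data.

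## 3 Conditioned stationary distributions

### 3.1 Conditioning on feature expectations

Let $\mathcal T_k$ be the set of convex combinations of $u$ and at most $k$ point masses. Distances between distributions are measured in $\ell_1$.

**Theorem 3.1 (Large deviations).** *Let $P$ be a uniformly random chain, fix $k\ge1$, and let $S\to\infty$.*

*(a) For fixed $0<\varepsilon<1/(k+1)$,*
$$\Pr\big(\operatorname{dist}(\mu_P,\mathcal T_{k-1})>\varepsilon\big)=\exp\big(-(k+o(1))S\ln S\big).$$

*(b) For fixed positive $c_0,\dots,c_k$ summing to one,*
$$\Pr\big(\mu_P(l)\ge c_l\text{ for }l=1,\dots,k\big)=e^{o(S)}\prod_{l=1}^k\Big(\frac{4c_0}{eSc_l}\Big)^{S}. \tag{3}$$
*For every fixed $\varepsilon>0$, the right-hand side is also a lower bound on $\Pr(\|\mu_P-c_0u-\sum_{l=1}^kc_l\delta_l\|_1\le\varepsilon)$.*

*(c) If a distribution $\mu$ has all entries at most $L/S$, and $d=\|\mu-u\|_1$, then*
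$$\Pr(\|\mu_P-\mu\|_1\le d/4)\le\exp\big(-d^2S^2/(16L)\big).$$

Appendix A contains the proof. It splits $P$ into a diffuse part and a few large entries, and reduces the upper bounds to one flow inequality and one exponential moment.

**Remark 1.** The constant $4/e$ comes from a trade-off. Multiplying the inflow of a state by $x$ has probability about $(xe^{1-x})^S$. It allows the state to leak $x$ times as much, which gains a factor $x^S$. The maximum of $x^2e^{1-x}$ is $4/e$, attained at $x=2$.

We now condition on $\mu_P\Phi\in G$, where $G$ is a closed set such as a small ball around $y^\star$.

**Assumption A1** *(Limiting features).* The features are centered, $u\Phi=0$, and the sets $\{\phi_1,\dots,\phi_S\}$ converge in Hausdorff distance to a compact set $Z$. Also, $0\notin G$.

A *$k$-configuration* is a list $(c_l,z_l)_{l=1}^k$ such that
$$c_l\ge0,\qquad c_0:=1-\sum_{l=1}^k c_l\ge0,\qquad z_l\in Z,\qquad \sum_{l=1}^kc_lz_l\in G.$$
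Its *cost* is $\prod_{l=1}^k(c_l/c_0)$, which is infinite if $c_0=0$. A distribution $\mu$ is *$\varepsilon$-close* to it if there are distinct states $i_1,\dots,i_k$ with $\|\phi_{i_l}-z_l\|_2\le\varepsilon$ and $\|\mu-c_0u-\sum_lc_l\delta_{i_l}\|_1\le\varepsilon$.

**Assumption A2** *(Regular constraint).* Some configuration exists. For the least possible $k$, the least cost $c_*$ is finite, and is approached by $k$-configurations with $\sum_lc_lz_l$ in the interior of $G$.

**Corollary 3.2 (Conditional limit).** *Under A1 and A2,*
$$\Pr(\mu_P\Phi\in G)=e^{o(S)}\,c_*^{-S}\Big(\frac4{eS}\Big)^{kS}.$$
*For every $\varepsilon>0$, with conditional probability tending to one, $\mu_P$ is $\varepsilon$-close to a $k$-configuration of cost $c_*$.*

This is proved in Appendix B. By comparison, suppose that $\mu^\star$ has entries $O(1/S)$ and stays away from $u$. Theorem 3.1(c) then shows that a small neighborhood of $\mu^\star$ has conditional probability $e^{-\Omega(S^2)}$.

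### 3.2 Conditioning on feature dynamics

Chains with traps mix slowly, and (2) uses only part of the model. We therefore also consider $P$ drawn uniformly from the polytope of stochastic matrices satisfying (1). Its rows are independent, and row $i$ is uniform on $\{p\in\Delta_S:p\Phi=y_i\}$.

**Assumption A3** *(Interior predictions).* We have $S>m+1$, and the convex hull $D$ of the features has nonempty interior. With $\bar\phi=u\Phi$, there is $0\le\rho<1$ such that $y_i\in\bar\phi+\rho(D-\bar\phi)$ for all $i$.

Define a transition matrix $Q$ by solving one convex problem per row:
$$Q_i=\arg\max\Big\{\sum_j\ln q_j:\ q\in\Delta_S,\ q\Phi=y_i\Big\}. \tag{4}$$
These are the empirical likelihood weights of Owen (2001). Like $\mu^\star$, the matrix $Q$ depends only on the features and the model. We show that it mixes in $O(1/(1-\rho))$ steps.

**Theorem 3.3 (Policy evaluation error).** *Let A3 hold, let $P$ be uniform subject to (1), and fix $r\in[0,1]^S$ and $\delta\in(0,1)$. Put $L=S\max_{ij}Q_{ij}$ and $\lambda=m+\ln(S/\delta)$. For an absolute constant $C$, with probability at least $1-\delta$,*
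$$|J_P-J_Q|\le\frac C{1-\rho}\sqrt{\frac{L\lambda}S},\qquad \|\mu_P-\mu_Q\|_1\le\frac C{1-\rho}\sqrt{\frac{(L\lambda)^3}S}.$$

The proof is in Appendix C. The next result, proved in Appendix D, locates the threshold for large entropy when the features fill a ball.

**Theorem 3.4 (Entropy threshold).** *Fix $m\ge2$ and a model with $\rho_0:=\max_{\|x\|_2\le1}\|xM+b\|_2<1$. Let the features be i.i.d. uniform in the unit ball, and let $P$ be uniform subject to (1). With probability tending to one, $H(\mu^\star)=\ln S-O(1)$, and:*

*(a) if $\rho_0<1/m$, then $L=O(1)$ and $H(\mu_P)=\ln S-O(1)$;*

*(b) if $\rho_0>1/m$, then $H(\mu_P)\le(1-\gamma)\ln S$ for a constant $\gamma=\gamma(m,M,b)>0$.*

### 3.3 Other priors

One might hope that a different prior would lead to $\mu^\star$. Suppose that the features take values in a finite set $Z$ affinely spanning $\mathbb R^m$, and that each value $z$ is taken by a fixed fraction $\nu(z)>0$ of the states. Call $(M,b)$ *admissible* if it maps $Z$ into the interior of its convex hull.

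A *row prior* is any family of laws $\Pi_{S,y}$ on $\{p\in\Delta_S:p\Phi=y\}$, with row $i$ of $P$ drawn from $\Pi_{S,y_i}$. This includes every prior with i.i.d. rows, conditioned row by row on (1). If $P$ is reducible, $\mu_P$ may be any of its stationary distributions.

**Theorem 3.5.** *There is a row prior under which $\|\mu_P-\mu^\star\|_1\to0$ in probability for every admissible model if and only if $|Z|=m+1$.*

The condition says that the features are affinely equivalent to the indicators of a partition of the states. See Appendix E for the proof.

**Remark 2.** Distributions satisfying (2) agree on linear rewards. Our results therefore bear on the nonlinear case, for which the entropy objective was introduced.

## 4 Related work

**Random chains.** Chafaï (2010) studied the uniform ensemble and suggested examining its invariant vector. Calvert et al. (2025), answering a question of Bordenave et al. (2012), proved asymptotic uniformity for normalized i.i.d. weights with finite variance. Theorem D.1 of Lazić et al. (2020) states a bound of order $S^{-1/2}$ on the probability of a fixed deviation in normalized Euclidean distance. We do not use that theorem, whose proof identifies $\mu_P$ with the top eigenvector of $PP^\top$; the two differ in general. Theorem 3.1(a) with $k=1$ shows that a small fixed $\ell_1$ deviation has probability $e^{-(1+o(1))S\ln S}$.

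**Traps.** Trapping is a familiar mechanism in Dirichlet environments. On a fixed graph, Tournier (2009) determined which moments of the Green function are finite in terms of the weakest exit from a trap. In our setting the graph grows, and the inflow to the traps also affects (3). Rate functions that count exceptional events occur for heavy-tailed random walks (Rhee et al., 2019).

**Random points in polytopes.** The solution of (4) is an analytic center. Representing a uniform point by exponential variables around this center is due to Barvinok and Hartigan (2010), and Lemma C.1 rests on the density bounds of Barvinok and Rudelson (2024). The latter also describe a transition in transportation polytopes when one row sum and one column sum reach twice the others, which parallels Remark 1. Dittmer et al. (2020) and Lyu and Mukherjee (2024) study transitions for matrices with given margins. Margins are linear in the matrix, whereas the constraint in Section 3.1 is not. Ghosh and Chaudhuri (2019) prove degeneracy of empirical likelihood weights under a misspecified scalar constraint, an effect related to Theorem 3.4(b).

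**Maximum entropy and conditioning.** Friedman and Shimony (1971) showed that maximum entropy conflicts with Bayesian conditioning, because mixtures of exponential tilts generally leave the exponential family. Theorem 3.5 applies this idea to the mixture created by stationarity. Hartle et al. (2026) study a single random distribution that is uniform subject to its mean energy, and note that its average differs from the Gibbs distribution.

## 5 Examples

**Tails of the average reward.** Let $r\in[0,1]^S$ have maximum $1$ and a fixed mean $\bar r$, and let $\bar r<x<1$. Apply Corollary 3.2 to $\phi_i=r_i-\bar r$, along subsequences on which the feature sets converge. The best configuration has one trap, of mass $(x-\bar r)/(1-\bar r)$, at reward $1$. Hence a uniformly random chain satisfies
$$\Pr(J_P\ge x)=\Big(\frac{4+o(1)}{eS}\cdot\frac{1-x}{x-\bar r}\Big)^S.$$

**Features in a ball.** Let $Z$ be the unit ball, and let $G$ be the ball of radius $t$ around $y^\star$, where $0<t<\|y^\star\|_2<1$. The conditioned chain has one trap, of limiting mass $c=\|y^\star\|_2-t$, with feature near $y^\star/\|y^\star\|_2$. Its stationary entropy is $(1-c+o(1))\ln S$.

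**A three-valued feature.** Let $\phi_i\in\{-1,0,1\}$ with equal frequencies, $M=\rho\in[0,1)$, $b=0$, and $r_i=1-\phi_i^2$. Maximum entropy predicts the value $1/3$ for every $\rho$. Solving (4), the probability of moving to feature $0$ is $1/3$ from feature $0$, and $(2-\sqrt{1+3\rho^2})/3$ from features $\pm1$. By Theorem 3.3, a uniform chain with these dynamics has
$$J_P\to\frac{2-\sqrt{1+3\rho^2}}{4-\sqrt{1+3\rho^2}}\quad\text{in probability}.$$
This is about $0.069$ at $\rho=0.9$, and tends to zero as $\rho\to1$.

## 6 Conclusion and future work

The near-uniformity of random chains does not extend to a maximum-entropy principle under feature constraints. Conditioning on feature expectations produces a minimal set of traps. Conditioning on feature dynamics leads to the chain (4), as long as its entries are small. We have not determined the exact entropy above the threshold in Theorem 3.4, or the behavior at $\rho_0=1/m$. Another open question is how the constant $4/e$ changes when the policy is optimized after the transitions are drawn.

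## Broader impact

Our results show that an evaluation method can be biased for nonlinear rewards even when its feature model is exact. The alternative (4) is justified under a uniform prior, which real environments need not resemble.

## A Proof of Theorem 3.1 (large deviations)

### A.1 Preliminaries

A uniform point of $\Delta_n$ can be written as $p=\xi/\sum_j\xi_j$, where the $\xi_j$ are independent standard exponentials. The sum is independent of $p$, so $\mathbf E[\xi\mid p]=np$. Jensen's inequality gives
$$\mathbf Ee^{n\langle f,p\rangle}\le\prod_j(1-f_j)^{-1}\qquad\text{if all }f_j<1. \tag{5}$$

Let $U$ be the matrix whose rows all equal $u$. Apply (5) to each row of $P$, and use $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$. For a fixed row vector $v$ and a fixed column $h\in\{\pm1\}^S$, we get
$$\mathbf E\exp\big(tS\,v(P-U)h\big)\le\exp(t^2S\|v\|_2^2)\qquad\text{if }|t|\,\|v\|_\infty\le1/2. \tag{6}$$

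From now on $S$ is large. Set
$$\tau=S^{-0.9},\qquad N=\lceil S^{0.95}\rceil,\qquad s=S-2N.$$
In each row of $P$, repeatedly remove the largest remaining entry as long as it exceeds $\tau$ times the sum of the remaining entries, itself included. Let $n_i$ count the removals in row $i$. Write $P=B+R$, where $B$ holds the removed entries, and put
$$a_i=\sum_jR_{ij},\qquad\theta_j=\sum_iR_{ij}.$$
The stopping rule ensures $R_{ij}\le\tau a_i$. For a set of states $T$, define
$$w_j=\begin{cases}1&j\in T,\\1-a_j&j\notin T,\end{cases}\qquad\Theta_T=\sum_jw_j\theta_j.$$

Let $\|X\|_\square=\max_{\sigma,h\in\{\pm1\}^S}\sigma Xh$, so that $\|vX\|_1\le\|v\|_\infty\|X\|_\square$. Define the events
$$\mathcal N=\{\max_in_i<N\},\qquad\mathcal E=\mathcal N\cap\{\|P-U\|_\square\le S^{0.6}\}.$$

**Lemma A.1.** *We have $\Pr(\mathcal E^c)\le\exp(-S^{1.04})$. Moreover, for every fixed $T$,*
$$\mathbf E\Big[\prod_ia_i^{-s};\,\mathcal N\Big]\le2,\qquad\mathbf E\Big[e^{s\Theta_T/2}\prod_{l\in T}a_l^{-s};\,\mathcal N\Big]\le2^{|T|S+2}. \tag{7}$$

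*Proof.* Fix a row $i$ and distinct indices $j_1,\dots,j_n$, with $n\le N$. The fractions
$$V_t=P_{ij_t}/(1-P_{ij_1}-\dots-P_{ij_{t-1}})$$
are independent, and $\Pr(1-V_t\le x)=x^{S-t}$ on $[0,1]$. If these are the first $n$ removals, every $V_t$ exceeds $\tau$. Therefore
$$\Pr(n_i\ge N)\le S^N(1-\tau)^{N(S-N)}\le\exp(-S^{1.05}/2).$$
Taking $t=S^{-0.4}/2$ in (6) gives $\Pr(\|P-U\|_\square>S^{0.6})\le4^S\exp(-S^{1.2}/4)$. Together these bound $\Pr(\mathcal E^c)$.

If $j_1,\dots,j_n$ is the complete list of removals, then $a_i=\prod_t(1-V_t)$. For $t<N$,
$$\mathbf E[(1-V_t)^{-s};V_t>\tau]=\frac{S-t}{2N-t}(1-\tau)^{2N-t}\le S\exp(-S^{0.05}).$$
Summing over lists,
$$\mathbf E[a_i^{-s};n_i<N]\le\sum_{n\ge0}\big(S^2\exp(-S^{0.05})\big)^n=1+o(1/S).$$
Independence of the rows gives the first bound in (7).

For the second, condition on $B$, with $\mathcal N$ holding. Each removed entry in row $i$ exceeds $\tau a_i$. Thus the stopping condition already implies that the remaining entries are smaller than the removed ones, and it is the only restriction on them. It follows that the vectors $R_i/a_i$ are independent, and each is uniform on a simplex with $S-n_i$ coordinates, conditioned on all coordinates being at most $\tau$.

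This conditioning event has probability at least $1-S(1-\tau)^{S-N}=1-o(1/S)$. Since $sa_i\le S-n_i$ and $0\le w_j\le1$, inequality (5) yields
$$\mathbf E[e^{s\Theta_T/2}\mid B]\le2\prod_j(1-w_j/2)^{-S}=2^{|T|S+1}\prod_{j\notin T}\Big(\frac2{1+a_j}\Big)^S.$$
Each factor in the last product is at most $a_j^{-S/2}\le a_j^{-s}$. The first bound in (7) now implies the second. ∎

For fixed $K>0$, let $\mathcal E_K=\mathcal E\cap\{\prod_ia_i\ge S^{-K}\}$. By Lemma A.1 and Markov's inequality,
$$\Pr(\mathcal E_K^c)\le S^{-(K-o(1))S}. \tag{8}$$
Write $\mu=\mu_P$, and define
$$\eta=\mu R,\qquad\zeta=\mu B,\qquad\alpha=\sum_j\eta_j=\sum_i\mu_ia_i.$$
Stationarity gives $\mu=\eta+\zeta$, and the stopping rule gives $\eta_j\le\tau\alpha$.

**Lemma A.2.** *Fix $K$ and $k$. On $\mathcal E_K$,*
$$\|\eta-\alpha u\|_1\le2\alpha S^{-0.3},\qquad\max_j|S\eta_j/\alpha-\theta_j|\le3S^{-0.2}, \tag{9}$$
*and every $T$ with $|T|\le k$ satisfies*
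$$\sum_{l\in T}\mu_la_l+\sum_{j\notin T}\zeta_ja_j\le\frac\alpha S\big(\Theta_T+S^{-0.1}\big). \tag{10}$$

*Proof.* On $\mathcal E_K$ we have $\sum_i(1-a_i)\le\sum_i\ln(1/a_i)\le K\ln S$. The identity $\sum_i(\eta_i+\zeta_i)a_i=\sum_i\eta_i$ gives
$$\|\zeta R\|_1=\sum_i\zeta_ia_i=\sum_i\eta_i(1-a_i)=\|\eta B\|_1\le\alpha\tau K\ln S.$$
Also,
$$\eta-\alpha u=\eta(P-U)-\eta B+\zeta R,$$
and the first term on the right has $\ell_1$ norm at most $\alpha\tau S^{0.6}=\alpha S^{-0.3}$. This proves the first part of (9).

Next,
$$\eta_j-\alpha\theta_j/S=((\eta-\alpha u)R)_j+(\zeta R)_j.$$
Since $R_{ij}\le\tau a_i$, the two terms are bounded in absolute value by $2\alpha S^{-1.2}$ and $\alpha\tau^2K\ln S$. This proves the second part.

Finally, the left side of (10) equals $\alpha-\sum_{j\notin T}\eta_ja_j=\sum_jw_j\eta_j$. Apply (9), using $\sum_jw_j\le k+K\ln S$. ∎

### A.2 Upper bounds

**Part (a).** Fix $0<K<k$ and $K/k<\beta<1$. By (8), and by (7) with $T=\emptyset$, the event $\mathcal E_K\cap\{\Theta_\emptyset\le2K\ln S\}$ fails with probability at most $S^{-(K-o(1))S}$.

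On this event, the set $T'=\{i:a_i<S^{-\beta}\}$ has at most $k-1$ elements, because $k\beta>K$. Inequality (10) with $T=\emptyset$ gives
$$\sum_{j\notin T'}\zeta_j\le S^{\beta-1}(2K\ln S+1)=o(1).$$
Together with (9), this shows $\operatorname{dist}(\mu,\mathcal T_{k-1})=o(1)$. Let $K\uparrow k$.

**Part (b).** Take $T=\{1,\dots,k\}$. By (8), the complement of $\mathcal E_{k+1}$ is negligible compared with (3). Suppose that $\mathcal E_{k+1}$ holds and $\mu_l\ge c_l$ on $T$. Then
$$\alpha\le\sum_{j\notin T}\mu_j+\sum_{l\in T}\eta_l\le c_0+k\tau.$$
Use (10), the arithmetic-geometric mean inequality, and $x\le(2/e)e^{x/2}$:
$$\prod_{l\in T}c_la_l\le\Big(\frac{\alpha(\Theta_T+S^{-0.1})}{kS}\Big)^k\le(1+o(1))\Big(\frac{2c_0}{eS}\Big)^ke^{\Theta_T/2}.$$
Rearranging,
$$e^{\Theta_T/2}\prod_{l\in T}a_l^{-1}\ge(1-o(1))\prod_{l\in T}\frac{eSc_l}{2c_0}.$$
Raise this to the power $s$ and apply (7). The probability is at most
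$$2^{kS+2}e^{o(S)}\prod_{l\in T}\Big(\frac{2c_0}{eSc_l}\Big)^s.$$
Since $(S-s)\ln S=o(S)$, this is the upper bound in (3).

**Part (c).** Here $\mu$ denotes the fixed distribution in the statement. Let $h$ be a sign vector with $(\mu-u)h=d$. If $\|\mu_P-\mu\|_1\le d/4$, then $\|\mu P-\mu\|_1\le d/2$, and so $\mu(P-U)h\ge d/2$. Apply Markov's inequality and (6) with $v=\mu$ and $t=Sd/(4L)$, noting that $\|\mu\|_2^2\le L/S$ and $t\|\mu\|_\infty\le1/2$.

### A.3 Lower bounds

Let $T=\{1,\dots,k\}$ and $x_l=2c_0/(Sc_l)$. Define a new law $\Pr'$, with independent rows, as follows. Each row $l\in T$ is conditioned on $1-P_{ll}\le x_l$, an event of probability $x_l^{S-1}$. Each other row is $\xi_i/\sum_j\xi_{ij}$, where the independent exponentials $\xi_{ij}$ now have mean $2$ for $j\in T$ and mean $1$ otherwise.

On the support of $\Pr'$, the likelihood ratio of the original law to the new one is
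$$\prod_{l\in T}x_l^{S-1}\prod_{i\notin T,\;l\in T}2e^{-\xi_{il}/2}.$$
By the law of large numbers, with $\Pr'$-probability tending to one this equals
$$e^{o(S)}\prod_{l\in T}(2x_l/e)^S, \tag{11}$$
which is the right side of (3). Since (11) is $e^{-O(S\ln S)}$, Lemma A.1 implies $\Pr'(\mathcal E)\to1$.

With $\Pr'$-probability tending to one, the entries of rows outside $T$ are all $O(\ln S/S)$, and the off-diagonal entries of each row $l\in T$ are $O((1-P_{ll})\ln S/S)$. The removed entries are then exactly the $P_{ll}$ with $l\in T$. Also with probability tending to one, $a_l=(1-o(1))x_l$ on $T$, all the sums $\sum_j\xi_{ij}$ are $(1+o(1))S$, and $\theta_l=2+o(1)$ on $T$. In particular, $\mathcal E_{k+1}$ holds.

On these events $\mu_j=\eta_j$ off $T$, while (9) gives
$$\mu_l=\eta_l/a_l=(1+o(1))\alpha c_l/c_0\qquad(l\in T).$$
Summing over all states shows $\alpha\to c_0$. Hence $\|\mu-c_0u-\sum_lc_l\delta_l\|_1\to0$ in $\Pr'$-probability. With (11), this proves the lower bound for balls in (b).

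To obtain the lower bound in (3), apply the bound for balls with $c_1,\dots,c_k$ slightly increased, and let the increase tend to zero. For (a), take every $c_l=1/(k+1)$. Each member of $\mathcal T_{k-1}$ gives mass at most $1/S$ to some state in $T$, so the event in (3) implies the event in (a) for large $S$. ∎

## B Proof of Corollary 3.2 (conditional limit)

Let $\mathcal C$ be the compact set of $k$-configurations. By minimality of $k$, each has positive weights $c_1,\dots,c_k$ and distinct locations. The cost is thus continuous from $\mathcal C$ to $(0,\infty]$.

**Lower bound.** Choose a configuration of cost near $c_*$ whose mean lies in the interior of $G$. Approximate its locations by features of distinct states. Every distribution in a small fixed ball around the resulting mixture has its feature expectation in $G$. Theorem 3.1(b) gives the claimed lower bound.

**Upper bound.** For each $\gamma>0$ there is $\gamma'>0$ with the following property: for large $S$, every $\mu$ with $\mu\Phi\in G$ and $\operatorname{dist}(\mu,\mathcal T_k)\le\gamma'$ is $\gamma$-close to a member of $\mathcal C$. Otherwise, the weights and locations of a sequence of counterexamples with $\gamma'\to0$ would have a limit point in $\mathcal C$, a contradiction. By Theorem 3.1(a), the event $\operatorname{dist}(\mu_P,\mathcal T_k)>\gamma'$ has negligible probability, at most $S^{-(k+1-o(1))S}$.

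Let $\mathcal C'\subseteq\mathcal C$ be compact, with all costs greater than some $c'>0$. Every weight vector in $\mathcal C'$ strictly dominates, in coordinates $1,\dots,k$, a positive weight vector whose cost is still greater than $c'$. By compactness, finitely many such vectors suffice, with a uniform margin. Sum (3) over these vectors and over at most $S^k$ choices of states. For small $\gamma$, this gives
$$\Pr(\mu_P\text{ is }\gamma\text{-close to a member of }\mathcal C')\le e^{o(S)}(c')^{-S}\Big(\frac4{eS}\Big)^{kS}.$$

Taking $\mathcal C'=\mathcal C$ and $c'\uparrow c_*$ proves the upper bound. If $\mathcal C'$ is the complement of a small open neighborhood of the minimizers, we may take $c'>c_*$. Dividing by the lower bound proves the conditional statement. ∎

## C Proof of Theorem 3.3 (policy evaluation error)

### C.1 Preliminaries

Under A3 each $y_i$ is interior to $D$, so $Q_i$ is positive. The optimality conditions for (4) give an affine function $\ell_i$, positive on $D$, such that
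$$Q_{ij}=\frac1{S\ell_i(\phi_j)},\qquad\ell_i(y_i)=\sum_jQ_{ij}\ell_i(\phi_j)=1. \tag{12}$$

We use the following result of Barvinok and Rudelson (2024, Section 4.6 and Theorem 5.2 of the arXiv version). If $A$ has $n$ orthonormal rows and $\xi$ has independent standard exponential coordinates, then the density of $A\xi$ is at most $1.19^n$ everywhere. At its mean, the density is at least $c^n$ for an absolute constant $c>0$.

**Lemma C.1.** *Let $p=P_i$ and $q=Q_i$. If $|q_jf_j|\le1/2$ for all $j$, then*
$$\mathbf Ee^{\langle f,p-q\rangle}\le\exp\Big(Cm+\sum_jq_j^2f_j^2\Big).$$

*Proof.* The vector with coordinates $x_j=p_j/q_j$ is uniform on a slice $\{x\ge0:Ax=A\mathbf1\}$, where $A$ has $m+1$ orthonormal rows. By (12), $\sum_jx_j=S$ on this slice.

Put $\omega_j=(1-q_jf_j)^{-1}\in[2/3,2]$, and let $g_\omega$ be the density of $A\operatorname{diag}(\omega)\xi$. Writing the densities as integrals over the slice gives
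$$\mathbf Ee^{\langle f,p\rangle}=\frac{g_\omega(A\mathbf1)}{g_{\mathbf1}(A\mathbf1)}\prod_j\omega_j.$$
All singular values of $A\operatorname{diag}(\omega)$ are at least $2/3$. After orthonormalizing its rows, the cited bounds show that the ratio is at most $(1.5\cdot1.19/c)^{m+1}$. Finally, $\ln\omega_j\le q_jf_j+q_j^2f_j^2$. ∎

### C.2 Error bounds

**Mixing of $Q$.** Positivity of $\ell_i$ on $D$, together with A3 and (12), gives $\ell_i(\bar\phi)\le1/(1-\rho)$. By Jensen's inequality, any two rows satisfy
$$\sum_j\min(Q_{ij},Q_{i'j})\ge\frac1S\sum_j\frac1{\ell_i(\phi_j)+\ell_{i'}(\phi_j)}\ge\frac{1-\rho}2.$$
Thus $Q$ contracts both oscillations of functions and $\ell_1$ distances between distributions by the factor $(1+\rho)/2$.

**Bounding $|J_P-J_Q|$.** For $\|h\|_\infty\le1$ and every real $t$,
$$\mathbf E\exp\big(t(P_i-Q_i)h\big)\le\exp(Cm+4t^2L/S). \tag{13}$$
This follows from Lemma C.1 when $|t|\le S/(2L)$, and from $|(P_i-Q_i)h|\le2$ otherwise.

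Let $g=\sum_{n\ge0}(Q^nr-J_Q\mathbf1)$. Then $\|g\|_\infty\le2/(1-\rho)$ and $(I-Q)g=r-J_Q\mathbf1$, so
$$|J_P-J_Q|=|\mu_P(P-Q)g|\le\max_i|(P_i-Q_i)g|.$$
The vector $g$ does not depend on $P$. A Chernoff bound from (13) and a union bound over rows give the first claim with probability at least $1-\delta/3$.

**Bounding $\|\mu_P-\mu_Q\|_1$.** Apply Lemma C.1 with the single nonzero coordinate $f_j=1/(2Q_{ij})$, and take a union bound over entries. With probability at least $1-\delta/3$, all $P_{ij}\le C\lambda Q_{ij}$, and hence $\|\mu_P\|_\infty\le CL\lambda/S$.

Multiplying (13) over rows and summing over pairs of sign vectors gives
$$\Pr(\|P-Q\|_\square>x)\le4^S\exp\big(CmS-x^2/(16L)\big).$$
Therefore $\|P-Q\|_\square\le C\sqrt{LS\lambda}$ with probability at least $1-\delta/3$. Since $\mu_P-\mu_Q=\mu_P(P-Q)+(\mu_P-\mu_Q)Q$, contraction yields
$$\|\mu_P-\mu_Q\|_1\le\frac2{1-\rho}\|\mu_P\|_\infty\|P-Q\|_\square.$$
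This proves the second claim. ∎

## D Proof of Theorem 3.4 (entropy threshold)

Constants in this section may depend on $m$, $M$ and $b$. Let $\nu$ be uniform on the ball, and let $\nu_S$ be the empirical distribution of the features. Set
$$t_0=S^{-1/(2m+2)},\qquad F=\{j:\|\phi_j\|_2>1-2t_0\}.$$
Almost surely, $\nu_S\to\nu$ weakly. By the Hoeffding and Vapnik–Chervonenkis inequalities, almost surely for all large $S$ we also have $|F|\le4mt_0S$, and $\nu_S$ and $\nu$ differ by at most $S^{-0.4}$ on every halfspace. Fix such a feature sequence.

For a unit vector $v$ and $t_0\le t\le1$, the cap $\{z:1-\langle v,z\rangle\le t\}$ has $\nu$-mass of order $t^{(m+1)/2}\ge S^{-1/4}$. Its $\nu_S$-mass therefore has the same order. In particular, $D$ contains the ball of radius $1-t_0$, and A3 holds for any fixed $\rho\in(\rho_0,1)$.

**Entropy of $\mu^\star$.** The model has a unique fixed point $y^\star$, and $\|y^\star\|_2\le\rho_0$. By duality,
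$$H(\mu^\star)=\ln S+\min_\theta\ln\int e^{\langle\theta,z-y^\star\rangle}\,\nu_S(dz).$$
The integrand is at least one on a halfspace containing $y^\star$. Every such halfspace has mass bounded below, so $H(\mu^\star)=\ln S-O(1)$.

**Bounds on the rows.** Write $\ell_i(z)=\alpha_i(1-\beta_i\langle v_i,z\rangle)$, with $v_i$ a unit vector and $\beta_i\ge0$. Positivity on $D$ gives $\alpha_i>0$ and $\beta_i\le1/(1-t_0)$. Since $\ell_i(y_i)=1$, the $\alpha_i$ are bounded above and below by positive constants.

For $j\notin F$ we have $1-\beta_i\langle v_i,\phi_j\rangle\ge(1-\langle v_i,\phi_j\rangle)/2$. Consequently,
$$Q_{ij}\ge\frac cS\quad\text{for all }j,\qquad Q_{ij}\le\frac C{S(1-\langle v_i,\phi_j\rangle)}\le CS^{-5/6}\quad\text{for }j\notin F. \tag{14}$$
Summing over caps of dyadically decreasing depth gives, for $0<t\le1$,
$$Q_i\{j\notin F:1-\langle v_i,\phi_j\rangle\le t\}\le Ct^{(m-1)/2}. \tag{15}$$

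**Limits of the rows.** Take any sequence of rows $i=i(S)$. Pass to a subsequence on which $(y_i,\alpha_i,\beta_i,v_i)\to(y,\alpha,\beta,v)$ and $\sum_jQ_{ij}\delta_{\phi_j}$ converges weakly. The limit has mean $y$. By (12), it equals
$$\frac{\nu(dz)}{\alpha(1-\beta\langle v,z\rangle)}+a\delta_v,$$
where $\beta\le1$, $a\ge0$, and $a=0$ unless $\beta=1$.

Under $\nu$, the coordinate $x=\langle v,z\rangle$ has density proportional to $(1-x^2)^{(m-1)/2}$. Reweighting by $1/(1-x)$ gives a beta distribution on $[-1,1]$ with parameters $(m+1)/2$ and $(m-1)/2$, whose mean is $1/m$. For $\beta<1$, reweighting by $1/(1-\beta x)$ gives a mean in $[0,1/m)$, because this weight is nondecreasing and $(1-x)/(1-\beta x)$ is strictly decreasing. By rotational symmetry about $v$,
$$\beta<1\ \Rightarrow\ \|y\|_2<\frac1m,\qquad\beta=1\ \Rightarrow\ \|y\|_2=\frac{1-a}m+a. \tag{16}$$

**Part (a).** If $\rho_0<1/m$, then (16) excludes $\beta=1$ for every subsequence. Thus $\max_i\beta_i$ stays bounded away from one, and $L=O(1)$. It follows that $H(\mu_Q)\ge\ln(S/L)$. Theorem 3.3 with $\delta=1/S$ gives $\|\mu_P-\mu_Q\|_1=O(S^{-1/3})$. The claim follows from the continuity bound $|H(\mu)-H(\mu')|\le\|\mu-\mu'\|_1\ln S+\ln2$.

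**Part (b).** Fix $\rho_1\in(1/m,\rho_0)$ and let $Y=\{i:\|y_i\|_2\ge\rho_1\}$. The set $Y\setminus F$ contains a fraction of the states bounded away from zero. By (14), $Q_i(Y\setminus F)\ge c$ for every $i$.

For rows in $Y$, (16) shows that every limiting atom has mass at least $a_1=(m\rho_1-1)/(m-1)>0$. Letting $t\downarrow0$ in (15) shows that this mass comes from $F$. Hence $\liminf_S\min_{i\in Y}Q_i(F)\ge a_1$.

Apply Lemma C.1 with $f=\pm S^{1/3}\mathbf1_X$, for $X=F^c$ and for $X=Y\setminus F$. By (14), its hypothesis holds and $\sum_jq_j^2f_j^2=o(1)$. A union bound gives $\max_i|P_i(X)-Q_i(X)|\to0$ in probability for both sets. Thus, with probability tending to one, $\mu_P(Y)\ge c/2$ and
$$\mu_P(F)\ge\mu_P(Y)\min_{i\in Y}P_i(F)\ge ca_1/4.$$
Finally,
$$H(\mu_P)\le\ln2+\ln S-\mu_P(F)\ln(S/|F|),$$
and $\ln(S/|F|)\ge(\ln S)/(2m+2)-O(1)$. ∎

## E Proof of Theorem 3.5 (other priors)

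An admissible model has a fixed point in the convex hull of $Z$. The fixed point is unique, since a line of fixed points would meet the boundary. Hence $y^\star$ is well defined. We call the set of states with a given feature value a *class*.

**Sufficiency.** If $|Z|=m+1$, the feature expectation of a distribution determines its class masses. Every row of $Q$ is uniform within classes, and therefore so is $\mu_Q$. Since $\mu_Q\Phi=y^\star$, we have $\mu_Q=\mu^\star$. Also, $L\le1/\min_z\nu(z)$, and A3 holds with $\rho$ independent of $S$. Theorem 3.3 shows that the uniform row prior works.

**Necessity.** For $y$ interior to the convex hull of $Z$, let $\nu_y$ be the unique distribution of the form $\nu_y(z)\propto\nu(z)e^{\langle\theta,z\rangle}$ with mean $y$. It depends smoothly on $y$, and $\mu^\star$ has class masses $\nu_{y^\star}$. Let $K_{S,y}$ be the vector of expected class masses under $\Pi_{S,y}$.

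Since $\|\mu^\star P-\mu^\star\|_1\le2\|\mu_P-\mu^\star\|_1$, the assumed convergence implies, after taking expectations, that
$$\sum_z\nu_{y^\star}(z)K_{S,\,zM+b}\to\nu_{y^\star}$$
for every admissible model. Taking $M=0$ and $b=y$ gives $K_{S,y}\to\nu_y$.

Now fix $y$ and a nonzero vector $v$. For small $|t|$, the model $z\mapsto y+t\langle z-y,v\rangle v$ is admissible and has fixed point $y$. Therefore
$$\sum_z\nu_y(z)\,\nu_{y+t\langle z-y,v\rangle v}=\nu_y.$$
Differentiating twice at $t=0$ gives
$$\operatorname{Var}_{\nu_y}(\langle z,v\rangle)\,\partial_v^2\nu_y=0.$$
The variance is positive, so $y\mapsto\nu_y$ is affine. The vectors $\nu_y$ thus span a space of dimension at most $m+1$.

On the other hand, up to scaling they include $(\nu(z)e^{\langle\theta,z\rangle})_{z\in Z}$ for every $\theta$. These vectors span $\mathbb R^Z$, because the functions $\theta\mapsto e^{\langle\theta,z\rangle}$ are linearly independent. Hence $|Z|\le m+1$. Equality follows because $Z$ affinely spans $\mathbb R^m$. ∎
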